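# Closed-Walk Approach for the Guaranteed Service of a Single-Lane Ring Road

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the service couple theorem of Farhi, Haj-Salem and Lebacque, for a ring road with identical sections and a triangular fundamental diagram. We follow the active constraints backwards in time and close the resulting walk, at a cost no greater than the number of cars. No matrix is computed. The proof covers every inflow and every initial placement of the cars, and yields a stronger inequality. The theorem is proved for the outflow of the model, as in the original definition of a service couple. The original proof also asserts the same guarantee after the initial number of cars is subtracted from that outflow. We show that this variant is false, and give its sharp replacement.

**Keywords:** ring road, service couple, network calculus, min-plus algebra, closed walks.

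## Notations

| | |
|---|---|
| $m,\ \Delta x$ | number of sections and their common length. |
| $v,\ w$ | free speed and backward wave speed. |
| $\theta,\ \eta$ | the times $\Delta x/v$ and $\Delta x/w$. |
| $\rho,\ \rho_j$ | mean density and jam density. |
| $n_{max}$ | section capacity, $\rho_j\Delta x$. |
| $n_i,\ \bar n_i$ | initial cars and free places in section $i$, with $n_i+\bar n_i=n_{max}$. |
| $N$ | number of cars, $\sum_i n_i=m\rho\Delta x$. |
| $U,\ Y$ | cumulated inflow and outflow. |
| $Q_i$ | cumulated flow at the entry of section $i$. |
| $\oplus,\ \bigwedge$ | pointwise minimum. |
| $[x]^+$ | $\max(x,0)$. |

## 1 Introduction

A worst-case bound on delays requires a guarantee on how many cars a road lets through. Network calculus expresses such guarantees as min-plus inequalities between an inflow and an outflow (Chang, 2000), (Le Boudec & Thiran, 2001). Theorem 1 of (Farhi, Haj-Salem, & Lebacque, 2013) gives one for a single-lane ring road, in the form of two curves that depend on the initial state only through the mean density. We refer to the arXiv version of that article as FHL.

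The proof in FHL solves a min-plus matrix equation. It requires a formula for the closure of an $m\times m$ matrix of signals, two products with that closure, estimates on partial sums of the initial data, and identities on positive parts. We know of no other proof. Later work treats open roads by concatenation (Farhi, Haj-Salem, & Lebacque, 2014) and closed systems by feedback (Farhi, 2019). For a ring without input, (Farhi, 2026) uses circuits and potentials to show that the cumulated flows stay within a constant of a linear function.

Our proof examines a single walk on the ring, and its ingredients are classical. The dynamics is the minimum principle of (Newell, 1993). Reading a count as the cost of a path is the basis of the variational theory of (Daganzo, 2005). Splitting walks into circuits is standard for event graphs (Baccelli, Cohen, Olsder, & Quadrat, 1992), and the three circuits of the ring are listed in FHL, after (Farhi, 2008). The simplification comes from one remark: any walk can be closed at a cost of at most $N$, and $N$ is exactly the amount subtracted in the service curve of the theorem. Open walks therefore need not be evaluated.

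Section 2 fixes the definitions. Section 3 contains the model and the whole proof. Section 4, which that proof does not use, concerns the shifted outflow $[Y-N]^+$. The proof in FHL ends by asserting the same guarantee for this signal. We give counterexamples to that assertion, and the best bound that holds in its place.

## 2 Review in min-plus calculus

A *signal* is a non-decreasing function from $[0,\infty)$ to $[0,\infty]$, extended by zero to negative times. Convolution and closure are defined by
$$(f*g)(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\},\qquad f^*=e\oplus f\oplus f*f\oplus\cdots,$$
where $e(0)=0$ and $e(t)=+\infty$ for $t>0$. We write $\gamma^{-N}f$ for $f-N$.

For $p,T\ge0$, the *monomial* $\gamma^p\delta^T$ equals $p$ on $[0,T]$ and $+\infty$ afterwards. Convolution distributes over infima, and
$$\gamma^p\delta^T*\gamma^{p'}\delta^{T'}=\gamma^{p+p'}\delta^{T+T'}.\tag{1}$$

**Service curve.** A system with inflow $U$ and outflow $Y$ has the service curve $\beta$ if $Y\ge\beta*U$.

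**Service couple** (FHL). It has the service couple $(\beta,\lambda)$ if $Y\ge\beta*U\oplus\lambda$.

## 3 Guaranteed service on the ring road (the proof)

The ring has $m\ge2$ sections, indexed modulo $m$. The parameters $\Delta x,v,w,\rho_j$ are positive, $0\le n_i\le n_{max}$, and $U$ is any signal. The counts $Q_i$ and $Y$ vanish for $t\le0$. For $t>0$,
$$
\begin{aligned}
Y(t)&=\min\{Q_m(t-\theta)+n_m,\ Q_2(t-\eta)+\bar n_1\},\\
Q_1(t)&=\min\{U(t),\ Y(t)\},\\
Q_i(t)&=\min\{Q_{i-1}(t-\theta)+n_{i-1},\ Q_{i+1}(t-\eta)+\bar n_i\},\qquad 2\le i\le m.
\end{aligned}\tag{2}
$$
This is system (7) of FHL, with its initial conditions, in ordinary notation.

Call the entry of section $i$ *node* $i$. A *walk* moves between nodes by steps of two kinds:

- An upstream step crosses section $i$ from node $i+1$ to node $i$, with cost $n_i$ and duration $\theta$.
- A downstream step crosses it from node $i$ to node $i+1$, with cost $\bar n_i$ and duration $\eta$.

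Costs and durations add along a walk. By a *circuit* we mean an upstream lap, a round trip over one section, or a downstream lap. Their costs and durations are, in that order, the exponents of
$$a=\gamma^{N}\delta^{m\theta}\oplus\gamma^{n_{max}}\delta^{\theta+\eta}\oplus\gamma^{mn_{max}-N}\delta^{m\eta}.$$
By (1), $a^*(t)$ is the least total cost of a finite list of circuits whose total duration is at least $t$. In particular, $a^*$ is non-decreasing.

The two curves of FHL are
$$\beta=[\gamma^{-N}a^*]^+,\qquad \lambda=\beta\oplus[\gamma^{-N}b]^+,$$
where
$$b=e\oplus\bigwedge_{k=1}^{m-1}\gamma^{[N-kn_{max}]^+}\delta^{(m-k)\theta}\oplus\bigwedge_{k=1}^{m-1}\gamma^{[kn_{max}-N]^+}\delta^{k\eta}.$$

**Theorem 1.** The road (2), with inflow $U$ and outflow $Y$, has the service couple $(\beta,\lambda)$. More strongly,
$$Y\ \ge\ a^**U\ \oplus\ \beta.\tag{3}$$

**Proof.**

1. *A closed walk of cost $W$ and duration $T$ satisfies $W\ge a^*(T)$.* Two consecutive steps in opposite directions form a round trip over one section. Delete such pairs until none is left. The remaining walk is closed and never changes direction, so it consists of whole laps. Hence $W$ and $T$ are the total cost and duration of a list of circuits.

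2. *Following the minima.* Inequality (3) is clear at $t=0$, since $\beta(0)=0$. For $t>0$, start from $Y(t)$, at node 1, and repeatedly replace the current count by a term that attains its minimum in (2). Replacing $Q_1$ by $U$ or $Y$ changes neither the node nor the time. Every other replacement is a step, which adds its cost and moves the time back by its duration. Stop on reaching $U$ or a time $\le0$. Since $\theta,\eta>0$, this gives a finite walk, of cost $W$ and duration $T$.

   - If we reach $U$, we are at node 1 and the walk is closed. By part 1,
   $$Y(t)=W+U(t-T)\ge a^*(T)+U(t-T)\ge(a^**U)(t).$$
   - Otherwise $T\ge t$ and $Y(t)=W\ge0$. Close the walk by going upstream to node 1. The added steps cross each section at most once, so they cost at most $N$. By part 1, $W+N\ge a^*(t)$, and therefore $Y(t)\ge\beta(t)$.

This proves (3). The service couple follows because $a^*\ge\beta\ge\lambda$. ∎

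**Example 1.** Take the first case of the example in FHL: $m=6$, $\theta=1$, $\eta=2$ and $n_{max}=N=1$. Then $a^*(t)=\lceil t/6\rceil$. Put the car in section 1, and let $U(0)=0$ and $U(t)=1$ for $t>0$. Five upstream steps give $Y(5)\le Q_2(0)=0$, whereas $a^*(5)=(a^**U)(5)=1$. Thus (3) would fail here if less than $N$ were subtracted in $\beta$. ∎

For $0<\rho<\rho_j$, put $q=\min\{v\rho,\ w(\rho_j-\rho)\}$ and $\tau=N/q$.

**Corollary 1.** If $U(0)=0$, then $\beta$ alone is a service curve for $Y$. If also $0<\rho<\rho_j$, then so is $q[t-\tau]^+$. If, in addition, $U(t)-U(s)\le\sigma+r(t-s)$ for all $0\le s\le t$, where $\sigma\ge0$ and $0\le r\le q$, then
$$Y(t+\tau+\sigma/q)\ge U(t),\qquad U(t)-Y(t)\le\sigma+r\tau.\tag{4}$$

**Proof.** From $U(0)=0$ we get $\beta\ge\beta*U$, so (3) gives $Y\ge\beta*U$.

The cost-to-duration ratios of the circuits are $v\rho$, $\rho_j/(1/v+1/w)$ and $w(\rho_j-\rho)$. Each is at least $q$, the second because $q/v+q/w\le\rho+(\rho_j-\rho)$. Hence $a^*(t)\ge qt$ and $\beta(t)\ge q[t-\tau]^+$.

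Finally, $U(s)+q[t-s+\sigma/q]^+\ge U(t)$ for every $s\ge0$, and $U(t)-U(s)-q[t-s-\tau]^+\le\sigma+r\tau$ for $0\le s\le t$. Together with the service curve, these two inequalities give (4). ∎

For the outflow $Y$, this contains Corollary 1 of FHL. When $r\le q$, it also gives the delay and backlog bounds of their Corollary 2, without the second term of each maximum.

## 4 Exact response and shifted outflow

To interpret delays as travel times, the proof in FHL passes from $Y$ to $Z=[Y-N]^+$, and asserts the same couple for $Z$:
$$Z\ge\beta*U\oplus\lambda.\tag{5}$$
Inequality (5) is false in general, for two separate reasons. To see them, take $U(0)=0$ and $U(t)=K$ for $t>0$. The right side of (5) is then $\min\{K,\lambda(t)\}$.

**Example 2.** In Example 1 we have $K=1$, $\beta(7)=1$ and $b(7)=3$, so the right side of (5) equals 1 at $t=7$. But (2) gives
$$Y(7)\le Q_2(2)\le Q_1(1)+1\le Q_6(0)+1=1,$$
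so $Z(7)=0$. ∎

**Example 3.** Take any ring and any placement with $n_{max}<N<mn_{max}$, and let $K=N-n_{max}$. The round trip over section 1 gives
$$Y(t)\le Q_1(t-\theta-\eta)+n_{max}\le K+n_{max}=N,$$
so $Z$ is identically zero. However, $\beta(t)\ge q[t-\tau]^+$ and $b(t)=+\infty$ for large $t$, so $\lambda(t)\to\infty$. The right side of (5) is therefore eventually $K>0$. ∎

The correct statement for $Z$ comes from the walk of section 3, if we leave it open. For the placement $n=(n_1,\dots,n_m)$, put
$$b_n=e\oplus\bigwedge_{k=1}^{m-1}\gamma^{n_{k+1}+\dots+n_m}\delta^{(m-k)\theta}\oplus\bigwedge_{k=1}^{m-1}\gamma^{\bar n_1+\dots+\bar n_k}\delta^{k\eta}.$$
Its monomials record the walks from node 1 that have fewer than $m$ steps and never change direction.

**Theorem 2.** For every inflow and every placement, the road (2) satisfies
$$Y=a*a^**U\ \oplus\ a^**b_n.\tag{6}$$
Consequently,
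$$Z\ \ge\ [\gamma^{-N}(a*a^**U)]^+\ \oplus\ [\gamma^{-N}(a^**b)]^+.\tag{7}$$
Equality holds in (7), for every $U$, when the cars fill sections $1,2,\dots$ in that order. So (7) is the best lower bound that depends on the placement only through $N$.

**Proof.**

1. Associate the monomial $\gamma^W\delta^T$ with a walk from node 1 of cost $W$ and duration $T$. Deleting round trips leaves whole laps followed by fewer than $m$ steps in the same direction. Conversely, each kind of circuit can be run from node 1. Hence the monomials of all walks from node 1 are exactly those of $a^**b_n$. Likewise, those of the non-empty closed walks are exactly those of $a*a^*$.

2. Both sides of (6) vanish at $t=0$, so let $t>0$. The walk built in the proof of Theorem 1 is non-empty. Its two cases give $Y(t)\ge(a*a^**U)(t)$ or $Y(t)\ge(a^**b_n)(t)$.

3. Each term in (2) is an upper bound for the corresponding count. This remains true at times $\le0$, because costs are non-negative. So every non-empty walk from node 1 to node $i$ gives $Y(t)\le W+Q_i(t-T)$. If $T\ge t$, this reads $Y(t)\le W$. If the walk is closed, it gives
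$$Y(t)\le W+U([t-T]^+)=(\gamma^W\delta^T*U)(t).$$
Taking infima over walks completes the proof of (6).

4. Let $S_k=n_1+\dots+n_k$. The costs in $b_n$ are $N-S_k$ and $kn_{max}-S_k$. Since $S_k\le\min\{N,kn_{max}\}$, we have $b_n\ge b$, with equality for the stated placement. Applying the non-decreasing map $x\mapsto[x-N]^+$ to (6) gives (7) and its equality case. ∎

The differences between (5) and (7) account for the two examples. First, $b$ must be convolved with $a^*$. This factor is missing from the expression for $CA^*E$ in FHL (Example 2). Second, the positive part must stay outside the convolution with $U$. Property (P4) of FHL, which moves it inside, does not hold in general (Example 3).

Example 3 also shows that, for $n_{max}<N<mn_{max}$, the delay measured on $Z$ can be infinite even for a bounded inflow. A lower bound on the inflow removes this obstacle, as it does for service curves with negative values (Hamscher, Constantin, & Schmitt, 2024). Indeed, under the assumptions of (4), if $h\ge0$ and $U(t+h)\ge U(t)+N$, then (4) at time $t+h$ gives $Z(t+h+\tau+\sigma/q)\ge U(t)$.

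## Conclusion

The service couple of the ring road follows from two facts: a closed walk splits into laps and round trips, and closing a walk costs at most $N$. When $U(0)=0$, the second curve of the couple can be dropped. The guarantee applies to $Y$ and does not in general pass to $[Y-N]^+$, for which (7) is the sharp bound.
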